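# A Short Proof of the (5, 3)-Approximation for the Hard Uniform Capacitated k-Median Problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** approximation algorithm, capacitated k-median problem, local search, reverse greedy

We give a short, self-contained proof of a theorem of Grover, Gupta and Pancholi [10]: the metric hard uniform capacitated $k$-median problem with unit demands can be approximated within a factor of 5 in polynomial time if $3k$ facilities may be opened. The algorithm starts with all facilities open and repeatedly opens one and closes two. Two averaging arguments show that the cost at the end of a round never exceeds 5 times the optimum. No convergence analysis is needed and no additive $\epsilon$ is lost. The same two arguments show that every local optimum of the single-swap algorithm of [10] is within a factor of 3 of the optimum.

## 1 Introduction

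In the $k$-median problem, we open at most $k$ facilities in a metric space and connect every client to one of them, minimizing the total connection distance. In the capacitated problem (CkM), a facility can serve only a limited number of clients. The capacities are *uniform* if they are all equal, and *hard* if no facility may be opened twice. The known polynomial-time constant-factor algorithms for general metrics relax either the number of facilities or the capacities. An *$(a,b)$ algorithm* respects the capacities, opens at most $bk$ facilities, and pays at most $a$ times the optimum for $k$ facilities.

**Cardinality violation:** Aardal *et al.* [1] use the structure of extreme points to turn an $\alpha$-approximation for the uncapacitated problem into a $(1+2\alpha,2)$ algorithm, and so obtain a $(7+\epsilon,2)$ algorithm. Li [14] gave the first constant factor with $(1+\epsilon)k$ facilities for uniform capacities. Dai and Li [8] give an $(O(1/\epsilon^5),1+\epsilon)$ algorithm for non-uniform hard capacities. For uniform hard capacities, Cheng, Mo and Ding [5] obtain a ratio arbitrarily close to $7+2\ln(1/\epsilon)$ with $(1+\epsilon)k$ facilities. The tools of their paper include greedy addition and greedy deletion of single facilities.

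**Capacity violation:** Charikar *et al.* [4] obtained a constant factor by exceeding uniform capacities by a constant factor. The violation was later reduced to $1+\epsilon$ for uniform [3] and non-uniform [9] capacities.

**Local search:** Korupolu *et al.* [13] gave a $(1+\alpha,5+5/\alpha)$ algorithm for hard uniform CkM. Grover, Gupta and Pancholi [10] extended the swap analysis of Arya *et al.* [2] to this problem. They state the following theorem, and their polynomial-time implementation has factor $5+\epsilon$. We prove it with factor 5.

**Theorem 1.** *There is a deterministic polynomial-time algorithm that, on every feasible instance of metric hard uniform CkM with unit demands, opens at most $3k$ facilities, respects all capacities, and pays at most 5 times the optimal cost with $k$ facilities.*

The contribution is the proof, since better guarantees are known. The argument in [10] classifies facilities as heavy or light and as good, bad or nice. It then builds a bijection on clients and a system of test swaps, and it needs a stopping rule for polynomial time. Gupta and Pancholi [12] refine this machinery to a $(3+\epsilon,8/3)$ algorithm. The shortest other route we know is to run the $(7+\epsilon,2)$ algorithm of [1] and then make $k$ greedy additions. That route needs Lemma 1 below, an extreme-point argument, and a constant-factor algorithm for uncapacitated $k$-median. Our proof needs Lemma 1 and one counting argument.

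**High Level Idea:** Let $\mathrm{opt}$ be the optimal cost. Opening the best facility removes a $1/k$ fraction of the excess of our cost over $\mathrm{opt}$ (Lemma 1). When at least $3k$ facilities are open, closing the best one costs at most $2\,\mathrm{opt}/k$ (Lemma 2). At cost $5\,\mathrm{opt}$, one opening therefore pays for two closings. So we can shrink the set of all facilities to size $3k$ while preserving the bound $5\,\mathrm{opt}$.

Several ingredients are known. Lemma 1 is the standard bound for adding a facility, proved by path decomposition as in [13]. It also follows from the supermodularity of the assignment cost, which Chudak and Williamson [7] use. Shrinking the set of all facilities is the reverse greedy algorithm analyzed by Chrobak, Kenyon and Young [6]. Inequality (2) below is the rerouting bound used in [6] and by Gupta and Tangwongsan [11]. Cheap closings under capacities appear in [13, 10, 5], and those of [5] work even below $2k$ facilities. The parts we have not seen elsewhere are the marking argument in Lemma 2 and the schedule of one opening and two closings.

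## 2 Notation and preliminaries

### 2.1 Capacitated k-median problem

An instance consists of facilities $\mathcal F$, clients $\mathcal C$ of unit demand, a metric $c$ on $\mathcal F\cup\mathcal C$, and positive integers $k$ and $U$. Every facility has capacity $U$. The instance is feasible, so $|\mathcal C|\le kU$.

We picture each facility as $U$ *seats* placed at its location. An *assignment to* $\mathcal S\subseteq\mathcal F$ is an injective map $\sigma$ from the clients to the seats of $\mathcal S$, and it costs $\sum_j c(j,\sigma(j))$. Let $cost(\mathcal S)$ be the least cost of an assignment to $\mathcal S$. This value and an assignment attaining it are found in polynomial time by solving a transportation problem. Enlarging $\mathcal S$ never increases $cost(\mathcal S)$. Let $\mathrm{opt}$ be the least value of $cost(\mathcal S)$ over feasible sets of at most $k$ facilities.

### 2.2 Local search operations

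Write $\mathcal S+i$ for $\mathcal S\cup\{i\}$ and $\mathcal S-i$ for $\mathcal S\setminus\{i\}$. We use two greedy operations, with ties broken arbitrarily.

- *open:* replace $\mathcal S$ by the cheapest set $\mathcal S+i$ with $i\in\mathcal F$. The choice $i\in\mathcal S$ is allowed.
- *close:* replace $\mathcal S$ by the cheapest set $\mathcal S-i$ with $i\in\mathcal S$.

Each operation solves at most $|\mathcal F|$ transportation problems.

## 3 (5, 3) algorithm

1. Set $\mathcal S=\mathcal F$.
2. While $|\mathcal S|>3k$, perform a *round*: open, close, close.
3. Return $\mathcal S$ with a cheapest assignment.

### 3.1 Analysis

If $|\mathcal F|\le 3k$, the algorithm returns $\mathcal F$, whose cost is at most $\mathrm{opt}$. So assume $|\mathcal F|>3k$. Fix an optimal set $\mathcal O$, padded to exactly $k$ facilities, and an assignment $\omega$ to $\mathcal O$ of cost $\mathrm{opt}$. Put $O_j=c(j,\omega(j))$, so that $\sum_j O_j=\mathrm{opt}$. The set $\mathcal S$ may intersect $\mathcal O$ in what follows.

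**Lemma 1.** *If $|\mathcal S|\ge k$, then some $o\in\mathcal O$ satisfies*
$$cost(\mathcal S+o)\le\Big(1-\frac1k\Big)\,cost(\mathcal S)+\frac{\mathrm{opt}}{k}.$$

*Proof.* Let $\sigma$ be a cheapest assignment to $\mathcal S$. For each client $j$, draw an arc from seat $\sigma(j)$ to seat $\omega(j)$. Both maps are injective, so the arcs form vertex-disjoint paths and cycles, where a loop counts as a cycle. Label each path with the facility of $\mathcal O$ that owns its last seat. Label each cycle with any facility of $\mathcal O$.

For $o\in\mathcal O$, let $\sigma_o$ agree with $\omega$ on the clients of the components labelled $o$, and with $\sigma$ on all other clients. This map is injective, because the components share no seat and on each of them it equals $\sigma$ or $\omega$. It uses only seats of $\mathcal S+o$, because every seat of a component, except the last seat of a path, has the form $\sigma(j)$.

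Each client follows $\omega$ in one of these $k$ assignments and $\sigma$ in the other $k-1$. Their costs therefore sum to $(k-1)\,cost(\mathcal S)+\mathrm{opt}$. Take the cheapest. □

**Lemma 2.** *If $|\mathcal S|\ge 3k$, then some $s\in\mathcal S$ satisfies*
$$cost(\mathcal S-s)\le cost(\mathcal S)+\frac{2\,\mathrm{opt}}{k}.$$

*Proof.* Fix a cheapest assignment to $\mathcal S$. It leaves at least $2kU$ seats of $\mathcal S$ free. For each $o\in\mathcal O$, let $N(o)$ consist of the $U$ free seats of $\mathcal S$ nearest to $o$, with ties broken arbitrarily.

Mark all occupied seats and all seats in the sets $N(o)$. At most $2kU$ seats are marked, so at least $k$ facilities of $\mathcal S$ have an unmarked seat. These facilities serve disjoint sets of clients. Hence one of them, $s$, serves a set $B$ with $\sum_{j\in B}O_j\le\mathrm{opt}/k$. The unmarked seat of $s$ is free and lies in no $N(o)$, so
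$$c(o,t)\le c(o,s)\qquad\text{for all } o\in\mathcal O \text{ and } t\in N(o). \tag{1}$$

Move the clients of $B$ one at a time. If $\omega$ seats client $j$ at facility $o$, move $j$ to a seat $t\in N(o)$ that is still free and does not belong to $s$. Such a seat exists: of the $U$ seats in $N(o)$, at most $U-|B|$ belong to $s$, and at most $|B|-1$ were taken by earlier moves. By (1) and the triangle inequality,
$$c(j,t)\le O_j+c(o,t)\le O_j+c(o,s)\le 2O_j+c(j,s). \tag{2}$$
We obtain an assignment to $\mathcal S-s$, and the cost has risen by at most $2\sum_{j\in B}O_j\le 2\,\mathrm{opt}/k$. □

*Proof of Theorem 1.* Every round decreases $|\mathcal S|$, so the algorithm stops after at most $|\mathcal F|$ rounds with at most $3k$ facilities. Initially $cost(\mathcal F)\le\mathrm{opt}$. Suppose a round starts with cost at most $5\,\mathrm{opt}$. It starts with more than $3k$ facilities, so Lemma 1 applies to its opening and Lemma 2 applies to both of its closings. It therefore ends with cost at most
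$$\Big(1-\frac1k\Big)5\,\mathrm{opt}+\frac{\mathrm{opt}}{k}+2\cdot\frac{2\,\mathrm{opt}}{k}=5\,\mathrm{opt}.$$
By induction, the output costs at most $5\,\mathrm{opt}$. □

This completes the proof of the theorem. The two lemmas also analyze the algorithm of [10] itself. That algorithm keeps $3k$ facilities open and uses *swaps*, which replace $\mathcal S$ by $\mathcal S+i-s$ for some $i\notin\mathcal S$ and $s\in\mathcal S$.

**Corollary 1.** *On the instances of Theorem 1, every set of $3k$ facilities that no swap improves costs at most $3\,\mathrm{opt}$. Moreover, for every $\epsilon\in(0,1)$ there is a polynomial-time $(3+\epsilon,3)$ algorithm.*

*Proof.* Let $|\mathcal S|=3k$ and $cost(\mathcal S)>3\,\mathrm{opt}$. Take $o$ from Lemma 1, and take $s$ from Lemma 2 applied to $\mathcal S+o$. Then $\mathcal S'=\mathcal S+o-s$ satisfies
$$cost(\mathcal S')-3\,\mathrm{opt}\le\Big(1-\frac1k\Big)\big(cost(\mathcal S)-3\,\mathrm{opt}\big). \tag{3}$$
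Thus $\mathcal S'$ is cheaper than $\mathcal S$, so it is not a subset of $\mathcal S$. It follows that $o\notin\mathcal S$ and $s\ne o$, and we have found an improving swap.

For the second statement, pad the output of Theorem 1 to exactly $3k$ facilities. Apply the best improving swap, while one exists, up to $\lceil k\ln(2/\epsilon)\rceil$ times. The excess over $3\,\mathrm{opt}$ starts at no more than $2\,\mathrm{opt}$, so by (3) it ends at no more than $\epsilon\,\mathrm{opt}$. □

## 4 Conclusion and future work

The $(5,3)$ guarantee for metric hard uniform CkM follows from a bound for opening a facility, a bound for closing one, and a one-line invariant. The triangle inequality and the uniformity of the capacities matter only for the closing bound. Its marking argument can use up all the seats of $2k$ facilities, so it does not reach the $(1+\epsilon)k$ regime of [5, 8, 14]. We leave open whether an equally short closing argument exists for non-uniform capacities.
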